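\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\be{\boldsymbol{e}}
\def\bX{\boldsymbol{X}}
\def\bY{\boldsymbol{Y}}
\def\bB{\boldsymbol{B}}
\def\bmu{\boldsymbol{\mu}}
\def\bpsi{\boldsymbol{\psi}}
\def\bPsi{\boldsymbol{\Psi}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\cC{\mathcal{C}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\mR{\mathbb{R}}
\def\mN{\mathbb{N}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\title{Identifiability of Gaussian Cluster-Weighted Models\\ with Countably Many Unconstrained Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The identifiability theorem for multivariate response Gaussian cluster-weighted models is extended from finitely to countably many components, with no bound or separation imposed on any parameter. Let $r_n$ be the total weight outside the $n$ heaviest components, and let $(\gamma_n)$ be positive and non-decreasing. The class of models with $r_n=O(e^{-\varepsilon\gamma_n})$ for some $\varepsilon>0$ is shown to be identifiable if and only if $\sum_n n^{-1}\exp(-\kappa n/\gamma_n)$ diverges for every $\kappa>0$. The borderline is therefore $\gamma_n=n/\log\log n$. When the condition fails, every finite model, even one with a single component, has a second representation in the class. A necessary and sufficient condition is also found when the component means have exponential moments of a given order. The results hold equally for ordinary Gaussian mixtures, and they cover Dirichlet process mixtures with an arbitrary base measure.
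\end{abstract}

\section{Introduction}\label{sec:intro}

The cluster-weighted model \citep[CWM;][]{gershenfeld97,ingrassia12} describes a population in which each cluster has its own regression and its own covariate distribution. The clusters can be interpreted only if the joint density determines them. Conditions for this were given by \citet{hennig00} for mixtures of linear regressions, by \citet{ingrassia15} for generalized linear CWMs, and by \citet{punzo17} for contaminated Gaussian CWMs. The Gaussian CWM with multivariate response is treated by \citet[Theorem~1]{dang17}. Their theorem requires that the number $G$ of components be finite, that no two components share both their regression coefficients and their error covariance, and that an associated mixture of regressions be identifiable at almost every covariate value.

The last two requirements can be removed by known results. A Gaussian CWM is a reparametrized Gaussian mixture \citep{ingrassia12}, and finite Gaussian mixtures are identifiable \citep{teicher63,yakowitz68}; see also \citet[Proposition~1]{nguyen24}. These results leave the first requirement in place. It excludes the Dirichlet process version of the model \citep{muller96}, in which $G=\infty$ and the component parameters are usually unbounded.

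Without some restriction, infinite location-scale Gaussian mixtures are not identifiable \citep{teicher60}. \citet{bruni85} obtain uniqueness for continuous mixtures whose means and covariances are suitably regular functions on a compact set. \citet{bariletto26} treat infinite mixtures with bounded means and a common unknown covariance. The closest recent work is that of \citet{nguyen26}, who study the identifiability of infinite univariate location-scale Gaussian mixtures. Here, it is asked whether fast decay of the weights can take the place of all restrictions on the components. This form of the question is borrowed from complex analysis. For non-increasing $(\epsilon_n)$, \citet{sibilev95} showed that the series $\sum_n a_n/(z-z_n)$ with bounded poles and $a_n=O(\epsilon_n)$ are determined by their sums near infinity exactly when $\sum_n n^{-2}\log\epsilon_n=-\infty$.

In this paper, the question is answered by a necessary and sufficient condition on the rate of decay. Means and regression coefficients may be unbounded, covariance matrices may degenerate or grow, and the components may be dense in the parameter space. To the author's knowledge, identifiability in this generality was not previously known even for geometric weights.

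The model is defined in Section~\ref{sec:cwm} and the results are stated in Section~\ref{sec:ident}. A consequence for Bayesian inference is drawn in Section~\ref{sec:inference}, examples follow in Section~\ref{sec:examples}, and open points are listed in Section~\ref{sec:discussion}. The two theorems are proved in the appendices.

\section{Cluster-weighted models}\label{sec:cwm}

Let the covariates $\bX$ take values in $\mR^p$ and the responses $\bY$ in $\mR^d$, and write $\bx^*=(1,\bx')'$. A Gaussian CWM with $G\in\mN\cup\{\infty\}$ components has density
\begin{equation}\label{eq:cwm}
p(\bx,\by|P)=\sum_{g=1}^{G}\phi_d(\by|\bB_g'\bx^*,\bSigma_{\bY g})\,\phi_p(\bx|\bmu_{\bX g},\bSigma_{\bX g})\,\pi_g ,
\end{equation}
where $\phi_d$ and $\phi_p$ are Gaussian densities, $\pi_1\ge\pi_2\ge\cdots>0$, and $\sum_g\pi_g=1$. The parameters $\bpsi_g=(\bB_g,\bSigma_{\bY g},\bmu_{\bX g},\bSigma_{\bX g})$ are distinct points of the full parameter space $\bPsi$. That is, $\bB_g\in\mR^{(1+p)\times d}$, $\bmu_{\bX g}\in\mR^p$, and both covariance matrices are positive definite. A model is identified with its mixing measure $P=\sum_g\pi_g\delta_{\bpsi_g}$. The mean of $(\bX,\bY)$ in component $g$ is denoted by $\bmu_g\in\mR^{p+d}$, and the tail weights are
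\[
r_n=\sum_{g>n}\pi_g,\qquad n\ge1 .
\]

\section{Identifiability}\label{sec:ident}

A class of models is called identifiable if two members whose densities agree almost everywhere always have the same mixing measure. For a positive non-decreasing sequence $\gamma=(\gamma_n)$, let
\[
\cC(\gamma)=\bigl\{P:\ r_n=O(e^{-\varepsilon\gamma_n})\text{ for some }\varepsilon>0\bigr\},
\]
where $\varepsilon$ and the implied constant may depend on $P$. Whatever $\gamma$ is, $\cC(\gamma)$ contains all finite models, and hence the class considered by \citet{dang17}.

\begin{Thm}\label{thm:main}
For any $p,d\ge1$, the class $\cC(\gamma)$ is identifiable if and only if
\begin{equation}\label{eq:test}
\sum_{n=1}^\infty\frac1n\exp\Bigl(-\frac{\kappa n}{\gamma_n}\Bigr)=\infty\qquad\text{for every }\kappa>0 .
\end{equation}
If \eqref{eq:test} fails, then every model with $G<\infty$ has the same density as a member of $\cC(\gamma)$ with $G=\infty$.
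\end{Thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The counterexamples have component means that drift to infinity. The next theorem measures what is gained by limiting this drift. For $q>0$, let $\cC_q(\gamma)$ consist of the members of $\cC(\gamma)$ for which $\sum_g\pi_g\exp(\varepsilon\|\bmu_g\|^q)<\infty$ for some $\varepsilon>0$.

\begin{Thm}\label{thm:moment}
If $0<q\le2$, then $\cC_q(\gamma)$ is identifiable if and only if \eqref{eq:test} holds. If $2<q<\infty$, then it is identifiable if and only if
\begin{equation}\label{eq:testq}
\sup_n\ \gamma_n\,n^{-q/(2q-2)}=\infty .
\end{equation}
In either case, when the condition fails, every finite model has a second representation in $\cC_q(\gamma)$.
\end{Thm}
\begin{proof}
See Appendix~\ref{app:moment}.
\end{proof}

Both proofs pass through univariate mixtures, so they apply equally to Gaussian mixtures with unconstrained means and covariances in any dimension. The difference of two representations is viewed as a solution of the heat equation that is driven by point sources and vanishes at a finite time. The main step bounds the rate at which such a solution can decay in terms of the number of sources.

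\section{Inference}\label{sec:inference}

\begin{Cor}\label{cor:dp}
Give $P$ a Dirichlet process prior with any concentration parameter and any base probability measure on $\bPsi$. With probability one, $P$ lies in the identifiable class $\cC(\gamma)$ with $\gamma_n=n$. For prior-almost every $P$, the posterior of the mixing measure, based on independent observations from \eqref{eq:cwm}, is consistent at $P$ in the weak topology.
\end{Cor}
\begin{proof}
By stick-breaking \citep{sethuraman94}, $r_n\le\exp(-E_1-\cdots-E_n)$ for independent, identically distributed exponential variables $E_g$. The first claim follows from the strong law and Theorem~\ref{thm:main}. The map $P\mapsto1-\sup_{|F|\le n}P(F)$ is weakly lower semicontinuous, so $\cC(\gamma)$ is a Borel set of probability measures. Doob's theorem \citep[see][]{miller18} states that, in a measurable and identifiable model whose sample and parameter spaces are Borel subsets of Polish spaces, the posterior is consistent at prior-almost every parameter. This gives the second claim.
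\end{proof}

\section{Illustrations}\label{sec:examples}

Let $\gamma_n=n/(\log\log n)^a$ for large $n$. If $a<1$, the terms in \eqref{eq:test} eventually exceed $1/(n\log n)$, and the class is identifiable. If $a\ge1$, they are eventually at most $1/\{n(\log n)^\kappa\}$, and it is not. In particular, the bound $r_n=O(e^{-n/\log n})$ is not enough to distinguish one cluster from infinitely many, however large the sample.

For $\gamma_n=n^b$, the class $\cC(\gamma)$ is identifiable exactly when $b\ge1$. Assuming that the component means are sub-Gaussian does not change this. With $q=4$, on the other hand, $\cC_q(\gamma)$ is identifiable exactly when $b>2/3$.

\section{Discussion}\label{sec:discussion}

Finiteness of $G$ has been replaced by the weakest condition of the form $r_n=O(e^{-\varepsilon\gamma_n})$ under which Gaussian CWMs remain identifiable. Since $\varepsilon$ is left free, the best constant $\varepsilon$ at the borderline $\gamma_n=n/\log\log n$ is not determined. The negative results concern classes, and say nothing about typical draws from a prior with slowly decaying weights. The positive results pass to all 196 parsimonious submodels of \citet{dang17}, but weaker conditions may suffice for some of them, because the counterexamples vary the volume of $\bSigma_{\bY g}$. Finally, the proofs depend on the heat equation, so kernels such as the multivariate $t$ would need a different argument.

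\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Reduction to a univariate series}\label{app:reduction}

Let $K_s$ be the $N(0,s)$ density. A \emph{null series} is a non-empty finite or infinite sum such that
\[
\sum_j c_jK_{v_j}(x-\mu_j)=0\quad\text{for almost all }x\in\mR,
\]
where the pairs $(\mu_j,v_j)$ are distinct, $|c_1|\ge|c_2|\ge\cdots>0$, and $\sum_j|c_j|\le1$. Its counting function, and the inverse of $\gamma$, are
\[
N(L)=\min\Bigl\{n\ge1:\sum_{j>n}|c_j|\le e^{-L}\Bigr\},\qquad \nu(L)=\inf\{n\ge1:\gamma_n\ge L\},
\]
with $\inf\emptyset=\infty$.

Suppose that distinct $P,\widetilde P\in\cC(\gamma)$ have the same density. Each component is a Gaussian law $N(\bmu,\bSigma)$ on $\mR^{p+d}$, and this law determines $\bpsi$ through its marginal and conditional distributions. Two distinct Gaussian laws have distinct projections $N(\be'\bmu,\be'\bSigma\be)$ for almost every unit vector $\be$. Hence one $\be$ separates all the countably many laws that occur in $P$ or $\widetilde P$. Projecting $(P-\widetilde P)/2$ gives a null series with $\sum_{j>2n}|c_j|\le(r_n+\widetilde r_n)/2$. Therefore, for some constant $C$,
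\begin{equation}\label{eq:Nnu}
N(L)\le2\nu(CL),\qquad L\ge1 .
\end{equation}

Call a non-decreasing function $f:(0,\infty)\to[1,\infty]$ \emph{large} if $\int_0^\infty e^{-\kappa f(L)/L}\,dL/L<\infty$ for some $\kappa>0$. For any fixed $A>1$, monotonicity shows that this is equivalent to $\sum_{k\ge1}\exp\{-\kappa f(A^k)/A^k\}<\infty$ for some $\kappa>0$. Integrating $\kappa L^{-2}e^{-\kappa x/L}$ in both orders over the set $\{x\ge\nu(L)\}=\{x\ge1,\ L\le\gamma_{\lfloor x\rfloor}\}$ gives
\[
\int_0^\infty e^{-\kappa\nu(L)/L}\,\frac{dL}L=\int_1^\infty e^{-\kappa x/\gamma_{\lfloor x\rfloor}}\,\frac{dx}x .
\]
Thus \eqref{eq:test} fails if and only if $\nu$ is large. By \eqref{eq:Nnu}, sufficiency of \eqref{eq:test} will follow once $N$ is shown to be large for every null series.

Given a null series, define the source times $t_j=-v_j$ and the function
\begin{equation}\label{eq:u}
u(x,t)=\sum_{j:\,t_j<t}c_jK_{t-t_j}(x-\mu_j).
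\end{equation}
Then $u(\cdot,0)=0$. Let $u_n$ be the same sum restricted to $j\le n$, so that $\|u(\cdot,t)-u_n(\cdot,t)\|_1\le\sum_{j>n}|c_j|$ for all $t$. There are an interval $I$ of length at most one and times $a<a'<0$, with $a'-a\le1$, such that
\begin{equation}\label{eq:alive}
\int_I|u(x,t)|\,dx\ge|c_1|/2\qquad\text{for }a\le t\le a'.
\end{equation}
Indeed, take $n$ with $\sum_{j>n}|c_j|<|c_1|/4$. If $I$ is a short enough interval centred at $\mu_1$, then $\int_Iu_n(\cdot,t)\to c_1+\int_Iu_n(\cdot,t_1)$ as $t\downarrow t_1$, and the last integral is less than $|c_1|/4$ in modulus.

\subsection{Two estimates for finite sums}

In this subsection and the next, $C$ and $c$ denote positive absolute constants. Let $w$ be the sum \eqref{eq:u} restricted to at most $n$ indices. Between source times $w_t=w_{xx}/2$, and $\|w(\cdot,t)\|_1\le1$ always. After the first source time, $w_x(\cdot,t)$ is real analytic and is dominated by a single term as $x\to\infty$ and as $x\to-\infty$. Thus $w(\cdot,t)$ has finitely many critical points. Fix $L\ge2$ and set
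\[
h(y)=(e^{-2L}+y^2)^{(1+1/L)/2}.
\]
Direct calculation gives
\begin{equation}\label{eq:h}
\int_\mR\frac{dy}{h(y)}\le2e(1+L),\qquad |h'(y)|\le2(1+|y|)^{1/L}.
\end{equation}
Define
\[
V(t)=\int_\mR\frac{|w_x|}{h(w)}\,dx,\qquad D(t)=\sum_{x:\,w_x(x,t)=0}\frac{|w_{xx}|}{h(w)},
\]
with $D=0$ while $w\equiv0$. The first estimate is an integrated form of the zero counting that \citet{kalai10} apply to finite Gaussian mixtures.

\begin{Lem}\label{lem:budget}
For every $t$, $\ V(t)+\int_{-\infty}^tD(s)\,ds\le CnL$.
\end{Lem}
\begin{proof}
Between source times, $(w_x/h(w))_t=\frac12(w_{xx}/h(w))_x$. Multiply by $\sgn w_x$ and integrate over each interval on which $w$ is monotone. Each critical point contributes $-|w_{xx}|/(2h(w))$ from either side, so $V'=-D$. Also, $V$ is left-continuous and is initially zero. It remains to bound its jumps.

By a change of variables, $V(t)=\int Z(y,t)\,dy/h(y)$, where $Z(y,t)$ is the number of sign changes of $w(\cdot,t)-y$. Suppose that $r$ sources have time $s$, and let $t>s$ precede the next source time. For each of these sources, redefine $w(\cdot,s)-y$ to be $c_j/\delta$ on $[\mu_j,\mu_j+\delta]$. This adds at most $2r$ sign changes. Convolution with a Gaussian density does not increase the number of sign changes of a bounded piecewise continuous function \citep{karlin68}. Convolving with $K_{t-s}$ and letting $\delta\to0$ gives $w(\cdot,t)-y$ as a pointwise limit, so $Z(y,t)\le Z(y,s)+2r$. By \eqref{eq:h}, the upward jumps of $V$ total at most $4en(1+L)$.
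\end{proof}

Let $\rho(t)\ge e^{-3L}$ and $\Lambda(t)>0$ be non-decreasing and continuous on $[t',t'']$, and continuously differentiable inside it. For $x_0\in\mR$, define a probability density in $x$ by
\[
\chi(x,t)=\frac1\rho\cos^2\frac{\pi(x-x_0)}{2\rho}\quad\text{for }|x-x_0|\le\rho,
\]
and $\chi=0$ elsewhere. Put
\[
U=h(w)+\frac{|w_x|}\Lambda,\qquad W=\log U,\qquad \cI(t)=\int\chi W\,dx .
\]
Since $W=\log h(w)+\log\{1+|w_x|/(\Lambda h(w))\}$, Jensen's inequality and Lemma~\ref{lem:budget} give
\begin{equation}\label{eq:Ibounds}
-L-1\le\cI(t)\le\Bigl(1+\frac1L\Bigr)\log\Bigl(e^{-L}+\int\chi|w|\,dx\Bigr)+\log\Bigl(1+\frac{CnL}{\rho\Lambda}\Bigr).
\end{equation}

\begin{Lem}\label{lem:key}
With dots denoting time derivatives,
\[
\cI(t'')-\cI(t')\ge\int_{t'}^{t''}\Bigl\{\frac18\int\chi W_x^2\,dx-C\bigl(\Lambda^2+\dot\rho^2+\rho^{-2}\bigr)-\frac{\dot\Lambda}\Lambda-\frac D{\rho\Lambda}\Bigr\}\,dt .
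\]
\end{Lem}
\begin{proof}
Set $J=\sgn(w_x)w_{xx}/(\Lambda U)$ and $H=\Lambda|h'(w)|$. Away from source times and critical points, $W_x=J+h'(w)w_x/U$, so $|W_x-J|\le H$. At the same points,
\begin{equation}\label{eq:pointwise}
2W_t=J_x+JW_x+\frac{h'(w)w_{xx}}U-\frac{2\dot\Lambda}\Lambda\,\frac{|w_x|}{\Lambda U}
\ \ge\ J_x+J^2-2H|J|-\frac{2\dot\Lambda}\Lambda .
\end{equation}
At a critical point, $J$ jumps upwards by $2|w_{xx}|/(\Lambda h(w))$. As $\chi\le1/\rho$, piecewise integration by parts gives
\[
\int\chi J_x\ge-\int\chi_xJ-\frac{2D}{\rho\Lambda}.
\]
Next, $\chi_t=-(b\chi)_x$, where $b=(x-x_0)\dot\rho/\rho$ satisfies $|b|\le\dot\rho$ on the support of $\chi$. Because $W$ is locally Lipschitz,
\[
\int\chi_tW=\int\chi bW_x\ge-\dot\rho\int\chi(|J|+H).
\]
Together with \eqref{eq:pointwise}, these bounds yield
\begin{align*}
\dot\cI+\frac{\dot\Lambda}\Lambda+\frac D{\rho\Lambda}
&\ge\int\chi\Bigl\{\frac{J^2}2-\Bigl(H+\dot\rho+\frac{|\chi_x|}{2\chi}\Bigr)|J|-\dot\rho H\Bigr\}\\
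&\ge\frac18\int\chi W_x^2-C\Bigl(\int\chi H^2+\dot\rho^2+\int\frac{\chi_x^2}\chi\Bigr),
\end{align*}
where $J^2\ge W_x^2/2-H^2$ was used. Here $\int\chi_x^2/\chi=\pi^2/\rho^2$. By \eqref{eq:h} and Jensen's inequality, $\int\chi H^2\le4\Lambda^2(1+1/\rho)^{2/L}\le C\Lambda^2$.

This proves the inequality between source times. At a source time $s$, $\cI$ is left-continuous. As $t\downarrow s$, $W(x,t)\to W(x,s)$ for all but finitely many $x$, and $W\ge-L-1$. Fatou's lemma gives $\liminf_{t\downarrow s}\cI(t)\ge\cI(s)$, so the inequalities on consecutive intervals can be added.
\end{proof}

\subsection{Sufficiency}

Fix a null series, and let $A\ge2$ be an absolute constant to be chosen below. Put
\[
M(t)=\sup_x\int_x^{x+1}|u(y,t)|\,dy,\qquad T_k=\inf\bigl\{t\in[a,0]:M(t)\le e^{-A^k}\bigr\}.
\]
Throughout, $k$ is sufficiently large, depending on the series. Since $M(0)=0$, \eqref{eq:alive} gives $a'\le T_k\le T_{k+1}\le0$. The numbers $\eta_k=T_{k+1}-T_k+k^{-2}$ are therefore summable. Write $\ell=A^k$, $L=A^{k+1}$ and $n=N(L)$. It suffices to prove that
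\begin{equation}\label{eq:goal}
n\ge cL\log(1/\eta_k),
\end{equation}
because then $\sum_k\exp\{-N(A^k)/(cA^k)\}<\infty$, and $N$ is large. As $\eta_k\ge k^{-2}$, it may be assumed that $n\le L^2$. Take $w=u_n$.

\paragraph{Choice of the time interval.}
By the definition of $T_{k+1}$, there is $t''\in[T_{k+1},T_k+\eta_k)$ with $M(t'')\le e^{-L}$. For $\eta_k\le\tau\le a'-a$, the time $t'=t''-\tau$ lies in $[a,T_k)$. Hence $M(t')>e^{-\ell}$, and there is $x_0$ with $|w(x_0,t')|\ge e^{-\ell}/2$.

Call $\tau$ admissible if $w$ has no source time in $[t'-e^{-\ell},t']$. The other values of $\tau$ have $d\tau/\tau$-measure at most $ne^{-\ell}k^2\le1$. For admissible $\tau$, the bound $\|K_s'\|_\infty\le1/s$ gives $|w_x(\cdot,t')|\le e^\ell$. Therefore
\begin{equation}\label{eq:start}
|w(x,t')|\ge e^{-\ell}/4\qquad\text{for }|x-x_0|\le e^{-3\ell}.
\end{equation}

\paragraph{The estimate for one admissible $\tau$.}
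With $s=t-t'\in[0,\tau]$, apply Lemma~\ref{lem:key} to
\[
\rho=(e^{-6\ell}+s)^{1/2}+(\ell\tau)^{1/2}(s/\tau)^{3/4},\qquad
\Lambda=(\ell/\tau)^{1/2}(1+e^{-\ell}-s/\tau)^{-1/4}.
\]
Since $\tau\le1$, direct integration gives
\[
\int_0^\tau\bigl(\Lambda^2+\dot\rho^2+\rho^{-2}+\dot\Lambda/\Lambda\bigr)\,ds\le C\ell .
\]
By \eqref{eq:start}, $\cI(t')\ge-2\ell$. At time $t''$, $\rho\ge\sqrt\ell/k\ge1$ and $\Lambda\ge1$, and the integral of $|w|$ over any unit interval is at most $2e^{-L}$. Thus $\int\chi|w|\le6e^{-L}$, and \eqref{eq:Ibounds} gives $\cI(t'')\le-L+C\log L$. Lemma~\ref{lem:key} now shows that
\[
\int_{t'}^{t''}\frac D{\rho\Lambda}\,dt\ge L-C\log L-C_1\ell ,
\]
where $C_1\ge1$ is absolute and does not depend on $A$. Fix $A=4C_1$, so that the right side is at least $L/2$. Bounding $\rho$ below by its second term and writing $\sigma=t''-t$ gives
\begin{equation}\label{eq:onescale}
\int_0^\tau D(t''-\sigma)\,\Bigl(1-\frac\sigma\tau\Bigr)^{-3/4}\Bigl(\frac\sigma\tau+e^{-\ell}\Bigr)^{1/4}d\sigma\ge\frac{\ell L}2 .
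\end{equation}

\paragraph{Integration over $\tau$.}
The function $D$ does not depend on $\tau$ or $x_0$. For each $\sigma\in(0,1)$, splitting the range at $\tau=2\sigma$ gives
\[
\int_{\max(\sigma,\eta_k)}^1\Bigl(1-\frac\sigma\tau\Bigr)^{-3/4}\Bigl(\frac\sigma\tau+e^{-\ell}\Bigr)^{1/4}\frac{d\tau}\tau\le C+Ce^{-\ell/4}\log k\le C .
\]
Integrate \eqref{eq:onescale} against $d\tau/\tau$ over the admissible values. By Lemma~\ref{lem:budget},
\[
CnL\ge\frac{\ell L}2\Bigl(\log\frac{a'-a}{\eta_k}-1\Bigr).
\]
As $\eta_k\to0$, this proves \eqref{eq:goal}. Hence \eqref{eq:test} implies that $\cC(\gamma)$ is identifiable.

\subsection{Splitting a Gaussian component}\label{app:split}

The counterexamples alternate two classical operations: sweeping a measure onto the boundary of a domain \citep[balayage;][]{doob84}, and discretizing a mixing measure by matching moments \citep[as in][]{ghosal01}.

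Points $z=(\mu,v)$ now index the laws $N(\mu,v)$, and a function $F(\mu,v)$ is called caloric if $F_v=F_{\mu\mu}/2$. The interior gradient estimate and Harnack's inequality \citep[Sections~2.3.3 and~7.1.4]{evans10} give an absolute constant $C_0>1$ with the following properties. If $F$ is caloric near the rectangle $Q=\{|\mu-\mu_0|\le2r,\ |v-v_0|\le2r^2\}$, then
\begin{align}
|F_\mu(\mu_0,v_0)|&\le C_0r^{-1}\sup\nolimits_Q|F|,\label{eq:grad}\\
F(\mu,v_0-r^2)&\le C_0F(\mu_0,v_0)\qquad\text{if }F\ge0\text{ and }|\mu-\mu_0|\le r.\label{eq:harnack}
\end{align}
Let $Q_m(z,s)$ be the closed box centred at $z$ with half-width $\sqrt{ms}$ in $\mu$ and half-width $s$ in $v$. Let $\mathcal P_m$ be the space of caloric polynomials of degree less than $2m$ in $\mu$. It has dimension $2m$, with basis $\Pi_i=\sum_{j+2l=i}\mu^j(v/2)^l/(j!\,l!)$, $0\le i<2m$.

\begin{Lem}\label{lem:approx}
There is an absolute $\beta\in(0,1/4)$ with the following property. If $m\ge1$ is an integer and $F$ is caloric near $Q_m(z,s)$, with $|F|\le1$ on that box, then $F$ is within $(e^3C_0^9)^{-m}$ of a member of $\mathcal P_m$ on $Q_m(z,\beta s)$.
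\end{Lem}
\begin{proof}
By translation and parabolic scaling, take $z=0$ and $s=m$. Applying \eqref{eq:grad} $2m$ times with $r=1/8$ gives $|\partial_\mu^{2m}F|\le(8C_0)^{2m}$ for $|\mu|,|v|\le m/2$. Expand $F$ by Taylor's formula in $v$ through degree $m-1$, using $\partial_v=\partial_\mu^2/2$. Then expand the coefficient of $v^l$ in $\mu$ through degree $2m-2l-1$. On $Q_m(0,\beta m)$ this gives, for every $y>0$,
\[
\Bigl|F-\sum_{i<2m}\partial_\mu^iF(0)\,\Pi_i\Bigr|\le(8C_0)^{2m}\,\Pi_{2m}(|\mu|,|v|)\le\Bigl(\frac{8C_0}y\Bigr)^{2m}e^{m(y\sqrt\beta+y^2\beta/2)},
\]
because $\sum_iy^i\Pi_i=e^{y\mu+y^2v/2}$. Choose $y$ large and then $\beta$ small.
\end{proof}

Let $z_0=(0,3)$ and $m_k=4^k$.

\begin{Lem}\label{lem:sweep}
For $k\ge k_0\ge1$, let $\tau_k>0$, and let $\Omega_k\subset\mR\times(1,\infty)$ be open convex sets with $z_0\in\Omega_k$ and $\overline\Omega_k\subset\Omega_{k+1}$. Put $\Gamma_k=\partial\Omega_k\cap\{v\le3\}$, and suppose that:
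\begin{enumerate}
\item[(i)] $\mu^2\ge2m_k\tau_k$ on $\Gamma_k\cap\{v>3-\tau_k\}$;
\item[(ii)] the rest of $\Gamma_k$ is covered by $b_k$ boxes $Q_{m_k}(z,\beta s)$, and every point of the corresponding boxes $Q_{m_k}(z,s)$ satisfies $\mu^2<9m_k(3-v)$;
\item[(iii)] $\Omega_{k+1}$ contains the closed squares of half-side $2^{-k}$ centred at those points and at $z_0$.
\end{enumerate}
Then $N(0,3)=\int N(\mu,v)\,d\alpha(\mu,v)$ for a discrete probability measure $\alpha$ on $\bigcup_k\Gamma_k$. The measure $\alpha$ has at most $2m_kb_k$ atoms on $\Gamma_k$, and $\alpha(\bigcup_{i>k}\Gamma_i)\le8e^{-m_k}$.
\end{Lem}
\begin{proof}
Write $\sigma\sim\sigma'$ if two finite signed measures give the same mixture of the laws $N(\mu,v)$. For $z=(\mu,v)\in\Omega_k$, let $S_k(z,\cdot)$ be the exit distribution from $\Omega_k$ of the process $(\mu+\mathsf B_t,v-t)$, where $\mathsf B$ is standard Brownian motion. It is carried by $\Gamma_k$ if $v\le3$. For each Borel set $E$, the function $S_k(\cdot,E)$ is caloric in $\Omega_k$ \citep{doob84}. Optional stopping of the bounded martingale $\exp\{i\xi(\mu+\mathsf B_t)-\xi^2(v-t)/2\}$, $t\le v$, shows that $\sigma S_k\sim\sigma$ for every finite signed measure $\sigma$ on $\Omega_k$.

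Start from $\sigma_{k_0}=\delta_{z_0}S_{k_0}$. Suppose that non-negative measures $\alpha_i$ on $\Gamma_i$, $k_0\le i<k$, and $\sigma_k$ on $\Gamma_k$ have been found with
\begin{equation}\label{eq:induct}
\sum_{k_0\le i<k}\alpha_i+\sigma_k\sim\Bigl(1+\sum_{k_0\le i<k}e^{-m_i}\Bigr)\delta_{z_0}.
\end{equation}
Comparing moment generating functions gives $\int\cosh(\xi\mu)e^{-\xi^2(3-v)/2}\,d\sigma_k\le2$ for all real $\xi$. With $\xi=0$, this shows that $\sigma_k$ has mass at most $2$. With $\xi^2=2m_k/\tau_k$, condition (i) gives $\sigma_k\{v>3-\tau_k\}\le4e^{-m_k}$.

Let $\sigma_k'$ be the restriction of $\sigma_k$ to the rest of $\Gamma_k$, and split that set into $b_k$ Borel pieces, each inside one of the small boxes in (ii). By the Richter--Tchakaloff theorem \citep[see][]{bayer06}, the integrals of $2m_k$ integrable functions against a finite non-negative measure on a set are reproduced by a non-negative measure with at most $2m_k$ atoms in that set. Apply this to $\sigma_k'$ on each piece, with a basis of $\mathcal P_{m_k}$, and let $\alpha_k$ be the sum of the resulting measures. Since $1\in\mathcal P_{m_k}$, the mass of each piece is preserved. Define
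\[
\sigma_{k+1}=(\sigma_k-\alpha_k+e^{-m_k}\delta_{z_0})S_{k+1}.
\]
Then \eqref{eq:induct} holds for $k+1$, and $\sigma_{k+1}$ has total mass at most $5e^{-m_k}$.

It must be checked that $\sigma_{k+1}\ge0$. Let $F=S_{k+1}(\cdot,E)$, and let $(\mu,v)$ lie in one of the large boxes in (ii). Divide the segment from $z_0$ to $(\mu,v)$ into $9m_k$ equal steps, and put $r^2=(3-v)/(9m_k)$. Each step lowers $v$ by $r^2$ and, by (ii), changes $\mu$ by at most $r$. Also $2r^2<2r<2^{-k}$, so (iii) and convexity allow \eqref{eq:harnack} to be used at each step. Hence $F(\mu,v)\le C_0^{9m_k}F(z_0)$. Lemma~\ref{lem:approx}, applied on each piece, gives
\[
\Bigl|\int F\,d(\sigma_k'-\alpha_k)\Bigr|\le4e^{-3m_k}F(z_0)\le e^{-m_k}F(z_0).
\]
Therefore $\sigma_{k+1}(E)\ge0$, and the induction continues.

Finally, let $k\to\infty$ in \eqref{eq:induct}, and take $\alpha=\sum_k\alpha_k\big/\bigl(1+\sum_ke^{-m_k}\bigr)$.
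\end{proof}

Such an $\alpha$ gives a second representation of any finite CWM. Let $\be_1$ be the first coordinate vector of $\mR^d$, and choose $\theta>0$ so that $\bSigma_{\bY1}-3\theta^2\be_1\be_1'$ is positive definite. Let $\bpsi(\mu,v)$ be obtained from $\bpsi_1$ by adding $\theta\mu\be_1$ to the intercept and $\theta^2(v-3)\be_1\be_1'$ to $\bSigma_{\bY1}$. This component arises from $\bpsi(0,0)$ by adding $\theta$ times an independent $N(\mu,v)$ variable to the first response. Mixing it over $\alpha$ therefore returns the component $\bpsi(0,3)=\bpsi_1$.

Replace the first component by this mixture, merging any components that coincide. The density is unchanged, but $\bpsi_1$ no longer occurs, since $z_0$ lies on no $\Gamma_k$. The new model has infinitely many components, because finite models are identifiable. Its tail weights satisfy
\begin{equation}\label{eq:tail}
r_n\le8e^{-m_k}\qquad\text{whenever}\quad n\ge G+\sum_{k_0\le i\le k}2m_ib_i ,
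\end{equation}
where $G$ is the original number of components.

\subsection{Necessity}\label{app:necessity}

Suppose that \eqref{eq:test} fails, so that $\nu$ is large. Choose $\kappa$ such that the numbers $\kappa_j=\kappa\nu(4^j)/4^j\in(0,\infty]$ satisfy $\sum_je^{-\kappa_j}<\infty$. Set
\[
\eta_k=k^{-2}+\sum_{j\ge k}\exp(-2^{j-k}\kappa_j).
\]
This sequence is summable, because $\sum_{i\ge0}\exp(-2^i\kappa_j)\le2e^{-\kappa_j}$ once $\kappa_j\ge1$. Define
\[
\bar v_k=1+\sum_{i\ge k}\eta_i,\qquad \Omega_k=\{v>\bar v_k+\mu^2/m_k\},\qquad \tau_k=1/2 .
\]
Take $k_0$ so large that $\bar v_k\le1.1$ and $2^{-k}\le k^{-2}/16$ for $k\ge k_0$.

The points of $\Gamma_k$ have the form $z(y)=(\sqrt{m_k}\,y,\ \bar v_k+y^2)$, with $y^2\le2$. Those with $v>5/2$ have $y^2\ge1$, which is condition (i) of Lemma~\ref{lem:sweep}. For the others, put $s=(\eta_k+y^2)/16$, so that $2^{-k}\le s\le1/10$. On $Q_{m_k}(z(y),s)$,
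\[
|\mu|\le5\sqrt{m_ks},\qquad \bar v_{k+1}+15s\le v\le2.6 .
\]
These bounds give the inequality in (ii). After each coordinate is changed by at most $2^{-k}$, one still has $\mu^2/m_{k+1}\le9s$ and $v\ge\bar v_{k+1}+14s$. The square centred at $z_0$ also lies in $\Omega_{k+1}$, so (iii) holds.

The box $Q_{m_k}(z(y),\beta s)$ contains $z(y')$ whenever $|y'-y|\le\beta\sqrt s/9$. A bounded number of these boxes therefore covers the range $|y|\le\sqrt{\eta_k}$, and likewise each dyadic range of $|y|$ beyond it. Thus $b_k\le C\log(1/\eta_k)$.

If $\gamma$ is bounded, then $\cC(\gamma)$ contains every model and nothing more is needed. Otherwise $\nu$ is finite. For $i\le j$, the definition of $\eta_i$ gives $\log(1/\eta_i)\le2^{j-i}\kappa_j$. Hence, for $j\ge k$,
\[
\sum_{k_0\le i\le k}2m_ib_i\le C\sum_{k_0\le i\le k}4^i\,2^{j-i}\kappa_j\le C'\,2^{k-j}\nu(4^j).
\]
Fix an integer $j_0\ge0$ with $C'2^{-j_0}\le1/2$. For large $n$, choose $k$ with $4^{k+j_0}\le\gamma_n<4^{k+j_0+1}$. Then $\nu(4^{k+j_0})\le n$, so the sum above is at most $n/2$. By \eqref{eq:tail}, $r_n\le8\exp(-4^{-j_0-1}\gamma_n)$. The second representation thus belongs to $\cC(\gamma)$, and Theorem~\ref{thm:main} is proved. \qed

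\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}

In Appendix~\ref{app:necessity}, $\mu^2\le8m_k$ on $\Gamma_{k+1}$, and $\alpha(\Gamma_{k+1})\le8e^{-m_k}$. Hence $\int e^{\mu^2/16}\,d\alpha<\infty$, and the counterexample lies in $\cC_q(\gamma)$ for all $q\le2$. With Theorem~\ref{thm:main}, this settles that case. From now on $q>2$, and constants may depend on $q$ and on the models involved.

\subsection{Sufficiency}

As in Appendix~\ref{app:reduction}, two distinct members of $\cC_q(\gamma)$ with the same density give a null series that satisfies \eqref{eq:Nnu} and has $\sum_j|c_j|e^{\varepsilon|\mu_j|^q}<\infty$. It will be shown that
\begin{equation}\label{eq:goalq}
N(L)\ge cL^{2-2/q}\qquad\text{for all large }L.
\end{equation}
Since $\nu(\gamma_n)\le n$, \eqref{eq:Nnu} and \eqref{eq:goalq} give $\gamma_n=O(n^{q/(2q-2)})$, so that \eqref{eq:testq} fails.

Let $n=N(L)$ and $R=C_2L^{1/q}$, with $C_2$ so large that $\sum_{|\mu_j|>R}|c_j|\le e^{-L}$. Let $w$ be the sum \eqref{eq:u} restricted to $\cJ=\{j\le n:|\mu_j|\le R\}$. The omitted coefficients have total modulus at most $2e^{-L}$.

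The series $\Phi(\zeta)=\sum_jc_j\exp(\mu_j\zeta+v_j\zeta^2/2)$ converges locally uniformly on the double sector $\{\operatorname{Re}\zeta^2\le0\}$. It vanishes on the imaginary axis, and therefore on the whole of this set. Let $\Phi_\cJ$ be its partial sum over $\cJ$. For $\zeta$ in the double sector with $|\zeta|\le\delta L/R$, the Cauchy--Schwarz and Young inequalities give
\[
|\Phi_\cJ(\zeta)|\le\sum_{j\notin\cJ}|c_j|e^{|\mu_j\zeta|}\le Ce^{-L/2}\exp\bigl(C|\zeta|^{q/(q-1)}\bigr)\le e^{-L/4},
\]
provided that $\delta>0$ is a small enough constant and $L$ is large. Throughout the double sector, $|\Phi_\cJ(\zeta)|\le e^{R|\operatorname{Re}\zeta|}$.

For $y>0$, the function $s\mapsto-K_s'(y)$ is the density of the time at which Brownian motion first reaches $y$. Its Fourier transform at $\omega$ is $e^{-y\zeta}$, where $\zeta=\sqrt{2i\omega}$ and $\operatorname{Re}\zeta=|\omega|^{1/2}$. Fourier inversion, followed by integration in $x$, gives for $x>R$
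\[
w_x(x,t)=-\frac1{2\pi}\int_\mR e^{i\omega t-x\zeta}\,\Phi_\cJ(\zeta)\,d\omega,\qquad
w(x,t)=\frac1{2\pi}\int_\mR e^{i\omega t-x\zeta}\,\Phi_\cJ(\zeta)\,\frac{d\omega}\zeta .
\]
Use the first bound on $\Phi_\cJ$ for $|\zeta|\le\delta L/R$ and the second elsewhere. This gives $|e^{-2R\zeta}\Phi_\cJ(\zeta)|\le\exp(-cL-R|\omega|^{1/2}/2)$ for all $\omega$. Hence $|w|+|w_x|\le Ce^{-cL}$ at $x=2R$, for every $t$.

Apply Lemma~\ref{lem:key} on $[a,a']$ with $x_0=0$, $\rho=4R$ and $\Lambda=\sqrt n$. For each $t\in[a,a']$, $W(2R,t)\le-cL$, whereas \eqref{eq:alive} gives $W\ge-C$ at some point of $I\subset[-2R,2R]$. Since $\chi\ge1/(8R)$ on $[-2R,2R]$, the Cauchy--Schwarz inequality gives $\int\chi W_x^2\ge cL^2/R^2$. By \eqref{eq:Ibounds}, $\cI(a')-\cI(a)\le C(L+n)$. Lemmas~\ref{lem:budget} and~\ref{lem:key} therefore yield
\[
\frac{L^2}{R^2}\le C\Bigl(L+n+\frac{L\sqrt n}R\Bigr).
\]
As $q>2$, $L=o(L^2/R^2)$. Thus $n\ge cL^2/R^2$, which is \eqref{eq:goalq}.

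\subsection{Necessity}

Put $R_k=m_k^{1/q}$ and $\delta=(4^{1/q}-1)/4<1/4$, so that $R_{k+1}=(1+4\delta)R_k$. In Lemma~\ref{lem:sweep}, take
\[
\Omega_k=\{|\mu|<R_k,\ v>1+1/k\},\qquad \tau_k=\frac{R_k^2}{2m_k},\qquad s_k=\frac{\delta^2R_k^2}{m_k},
\]
with boxes $Q_{m_k}(z,s_k)$ centred on $\Gamma_k\cap\{v\le3-\tau_k\}$. Both $\tau_k$ and $s_k$ tend to zero geometrically. For large $k$, condition (i) holds with equality. On the boxes, $|\mu|\le(1+\delta)R_k$ and $3-v\ge7R_k^2/(16m_k)$, which gives the inequality in (ii). Condition (iii) holds for large $k$, because $2^{-k}<3\delta R_k$ and $s_k+2^{-k}<1/\{k(k+1)\}$.

The two vertical sides of $\Gamma_k$ need $O(1/s_k)$ small boxes, and its base needs $O(1)$. Hence $\sum_{i\le k}m_ib_i\le Cm_k^{2-2/q}$, and \eqref{eq:tail} gives
\[
r_n=O\bigl(\exp\{-cn^{q/(2q-2)}\}\bigr).
\]
Moreover, $|\mu|^q\le4m_k$ on $\Gamma_{k+1}$, so $\int e^{|\mu|^q/8}\,d\alpha<\infty$. If \eqref{eq:testq} fails, the second representation from Appendix~\ref{app:split} therefore belongs to $\cC_q(\gamma)$. \qed

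\end{document}
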